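# How Does Vicinity Size Limit Probabilistic Robust Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic robustness asks a classifier to keep its prediction on all but a fraction $\kappa$ of a vicinity of radius $\epsilon$. The best accuracy achievable under this requirement is known to be monotone in $\kappa$. We ask whether it is monotone in $\epsilon$, as its deterministic counterpart is. It is not, and we determine exactly what replaces monotonicity for finitely supported data and $L^\infty$ vicinities. Multiplying the radius by an integer never raises the optimum, and every continuous curve between chance level and 1 that obeys this law is a uniform limit of optimal accuracy curves. We also find, up to absolute constants, the dimension needed for a substantial reversal at any given ratio of radii. Among light-tailed product vicinities, only the Gaussian is monotone. Monotonicity also fails for all $L^p$ balls with $1<p<\infty$ and $p\ne2$. On an explicit ten-class distribution of 8-bit images, the optimum is below 11.4% at radius $2/255$ and equals 100% at radius $3/255$.

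## 1 Introduction

Small changes to an input can alter the prediction of a neural network. Deterministic robustness excludes all such changes within a vicinity of the input, often at a high cost in accuracy. Probabilistic robustness [11] tolerates them if they occupy at most a fraction $\kappa$ of the vicinity.

Zhang and Sun [16] study the highest probabilistic robust accuracy that any classifier can reach on a given distribution. They show that it is non-decreasing in $\kappa$. For $L^\infty$ vicinities in dimension $n$, they place it between the optimal deterministic robust accuracies at radii $\epsilon$ and $\epsilon(1-(2\kappa)^{1/n})$. Both bounds are non-increasing in $\epsilon$, as one expects if a wider vicinity is a harder requirement. It has remained unclear whether the optimum itself behaves this way and, if not, how it can depend on $\epsilon$.

This work answers both questions. Since the optimum ranges over all classifiers, the issue is how much information about the label survives perturbation. It is classical that a narrow uniform perturbation can be turned into a wider one by further randomisation only when the ratio of widths is an integer [7, 13]. That fact leaves open whether robust accuracy can rise at other ratios, by how much, and at how many radii at once.

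We first prove that divisibility is the only constraint for $L^\infty$ vicinities (Theorem 3.7). For instance, between $\epsilon$ and $1.99\epsilon$ the optimum can climb from nearly chance level to nearly 100%, or oscillate any number of times. We then show that arbitrary curves occur, over a shorter range of radii, for every light-tailed product vicinity except the Gaussian (Theorem 3.8). Finally, we determine how many dimensions a substantial reversal needs (Theorem 3.11) and give an example of the size of CIFAR-10.

## 2 Preliminary and Problem Definition

This section recalls probabilistic robustness and the Bayes error of perturbed data, and then states the problem.

### 2.1 Probabilistic Robustness in Classification

Let $(X,Y)\sim D$, with input $X\in\mathbb R^n$, label $Y\in\{0,\dots,K-1\}$ and $K\ge2$. The vicinity of radius $\epsilon$ at $x$ is the law of $x+\epsilon Z$, where $Z$ has a density and is independent of the data. For a measurable classifier $h$, let
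$$\mu_k(x)=P\big(h(x+\epsilon Z)=k\big).$$
For $0<\kappa<1/2$, the optimal probabilistic robust accuracy of [16] is
$$\Upsilon^*(D,\epsilon,\kappa)=\sup_h P\big(h(X)=Y\ \text{ and }\ \mu_Y(X)\ge1-\kappa\big).$$
Constant classifiers show that $\Upsilon^*\ge1/K$. We call a distribution *finite* if it has finite support, as every distribution of digital images does.

**Remark 2.1 (Vicinities).** In the $L^p$ vicinity, $Z$ is uniform on the unit $L^p$ ball. In a *product vicinity*, the coordinates of $Z$ are independent with a common even, quasiconcave density $v$. It is *light-tailed* if $\int e^{|t|^{1+\gamma}}v(t)\,dt<\infty$ for some $\gamma>0$. The $L^\infty$, Gaussian and truncated Gaussian vicinities are examples. For a light-tailed vicinity,
$$M(z)=\int e^{zt}v(t)\,dt\qquad(z\in\mathbb C)$$
is even, entire and of finite order, because $|zt|\le|t|^{1+\gamma}+|z|^{1+1/\gamma}$.

### 2.2 Bayes Error after Perturbation

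Let $e(D,\epsilon)=\min_h E[1-\mu_Y(X)]$ be the Bayes error of predicting $Y$ from $X+\epsilon Z$. If two input laws $P,Q$ have densities $p,q$ after perturbation, their *affinity* is
$$B_\epsilon(P,Q)=\int\sqrt{pq}.$$
Affinities multiply over independent coordinates. The likelihood ratio test errs with probability at most $B_\epsilon$ under either law. The total variation distance between $p$ and $q$ is at most $\sqrt{1-B_\epsilon^2}$.

### 2.3 Problem Definition

Fix $K$, a type of vicinity, and radii $0<a<b$. A continuous function $F:[a,b]\to[1/K,1]$ is *attainable* if, for every $\eta\in(0,1/4)$, some finite $K$-class distribution $D$ in some dimension satisfies
$$|\Upsilon^*(D,\epsilon,\kappa)-F(\epsilon)|\le\eta\quad\text{for all }\epsilon\in[a,b]\text{ and }\kappa\in[\eta,\tfrac12-\eta].$$
The problem is to determine the attainable functions.

## 3 Method

We first record when a larger vicinity cannot help. Next, we construct tasks that are hard at some prescribed radii and easy at others, and combine them to obtain whole curves. Lastly, we study the role of dimension.

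### 3.1 When a Larger Vicinity Cannot Help

**Lemma 3.1.** *For finite $D$, the value $\Upsilon^*$ does not change if we allow randomised classifiers and drop the condition $h(X)=Y$. Moreover,*
$$1-\frac{e(D,\epsilon)}{\kappa}\le\Upsilon^*(D,\epsilon,\kappa)\le\frac{1-e(D,\epsilon)}{1-\kappa}.\tag{1}$$

*Proof.* The Dvoretzky–Wald–Wolfowitz theorem [5] states that, given finitely many atomless laws and a randomised rule with finitely many outputs, some deterministic rule has the same output distribution under each law. Apply it to the vicinities of the support points. At each support point $x$, at most one $k$ has $\mu_k(x)\ge1-\kappa$. When such a $k$ exists, set $h(x)=k$. This changes $h$ on a null set, so no $\mu_k$ changes. Markov's inequality, applied to $1-\mu_Y(X)$ and to $\mu_Y(X)$, gives (1). ∎

**Corollary 3.2.** *Let $D$ be finite. Then $\Upsilon^*(D,c\epsilon,\kappa)\le\Upsilon^*(D,\epsilon,\kappa)$ for the $L^\infty$ vicinity if $c$ is a positive integer, and for the Gaussian vicinity if $c\ge1$.*

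*Proof.* In both cases $cZ$ has the law of $Z+W$ for an independent $W$. In the first, the coordinates of $W$ are uniform on $\{-(c-1),-(c-3),\dots,c-1\}$. In the second, $W$ is Gaussian. The randomised classifier $h(\cdot+\epsilon W)$ at radius $\epsilon$ then has the same $\mu_k$ as $h$ at radius $c\epsilon$. ∎

This is the classical randomisation argument [1, 7]. Our main task is to prove a converse.

### 3.2 Tasks That Are Hard at Prescribed Radii

In this subsection the vicinity is a light-tailed product vicinity. Inequality (1) cannot bound the accuracy below $1/(K(1-\kappa))$, so reaching chance level requires a finer tool. Define the *variance ratio* of an input law at radius $\epsilon$ as the least $C$ such that
$$\operatorname{Var}_X E_Z\,g(X+\epsilon Z)\le C\;E_X\operatorname{Var}_Z\,g(X+\epsilon Z)$$
for every bounded measurable $g$.

**Lemma 3.3.** *At any fixed radius, the following hold.*

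*(a) Suppose $X$ consists of independent blocks $X_j$, and those with $j\in S$ have variance ratio at most $C$. Then $G(x)=E\,g(x+\epsilon Z)$ satisfies*
$$\sum_{j\in S}E\operatorname{Var}_{X_j}G(X)\le C\,E\operatorname{Var}_Z g(X+\epsilon Z).$$
*If all blocks have ratio at most $C$, so does $X$.*

*(b) If $K$ laws have ratio at most $C$ and pairwise affinities at least $B>0$, their uniform mixture has ratio at most $3(1+C)/B^2$.*

*(c) Suppose a law consists of $r$ atoms, each of mass at least $w>0$, and consecutive atoms have affinity at least $1/2$. Then its ratio is at most $16r^2/w$.*

The proof is in Appendix A.1. The next lemma turns a zero of $M$ into a single feature that is better hidden at one radius than at others.

**Lemma 3.4.** *Let $\epsilon_0\in[a,b]$ and let $\mathcal E\subset[a,b]$ be compact and nonempty. Suppose $\zeta\in\mathbb C$ satisfies $M(\epsilon_0\zeta)=0$ and $M(\epsilon\zeta)\neq0$ for all $\epsilon\in\mathcal E$. Then there are finite laws $\alpha,\beta$ on $\mathbb R$, with variance ratios bounded uniformly over $[a,b]$, such that*
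$$B_{\epsilon_0}(\alpha,\beta)^2>\max_{\epsilon\in\mathcal E}B_\epsilon(\alpha,\beta).$$

The proof is in Appendix A.2. We amplify this small gap by repeating the feature and splitting the label into additive shares, the two operations of Sahai and Vadhan's polarisation lemma [12].

**Lemma 3.5.** *Let $\mathcal E,\mathcal H\subset[a,b]$ be compact. Suppose that for every $\epsilon_0\in\mathcal H$, some $\zeta$ satisfies $M(\epsilon_0\zeta)=0$ and $M(\epsilon\zeta)\ne0$ for all $\epsilon\in\mathcal E$. Then for every $\delta>0$ there is a finite $D$ such that, for all $\kappa\in(0,1/2)$,*
$$\Upsilon^*(D,\epsilon,\kappa)\ge1-\frac\delta\kappa\ \ \text{ on }\mathcal E,\qquad\Upsilon^*(D,\epsilon,\kappa)\le\frac1K+\frac{\delta}{1/2-\kappa}\ \ \text{ on }\mathcal H.$$

*Proof.* If $\mathcal E$ is empty, take one input with a uniform label. If $\mathcal H$ is empty, take $K$ sufficiently distant inputs with distinct labels. Now assume both are nonempty.

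*Construction.* Affinities are continuous in $\epsilon$, since dilation is continuous in $L^1$. Lemma 3.4 and compactness give finitely many pairs $(\alpha_i,\beta_i)$, sets $U_i$ covering $\mathcal H$, and numbers $0\le w_i<u_i^2\le 1$ with $u_i>0$, such that
$$B_\epsilon(\alpha_i,\beta_i)\ge u_i\ \text{ on }U_i,\qquad B_\epsilon(\alpha_i,\beta_i)\le w_i\ \text{ on }\mathcal E.$$
Let $C$ bound the variance ratios of all these laws on $[a,b]$, and let $L$ be a large integer.

A *share of type $i$* has a uniform value $V\in\{0,\dots,K-1\}$ and an input block made of $K$ groups of $L$ coordinates. Given $V$, the coordinates are independent. Those in group $V$ have law $\beta_i$, and the others have law $\alpha_i$. The conditional laws for two different values thus have affinity $B_\epsilon(\alpha_i,\beta_i)^{2L}$. By Lemma 3.3(a,b), at every radius in $U_i$ the block has variance ratio at most
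$$C_i=3(1+C)\,u_i^{-4L}.$$
Take $s_i=\lceil2C_i/\delta^2\rceil$ shares of each type, all independent. Let $X$ be the concatenation of their blocks, and let $Y$ be the sum of their values modulo $K$.

*Radii in $\mathcal E$.* Decoding each share by maximum likelihood gives $e(D,\epsilon)\le K\sum_i s_iw_i^{2L}$. This tends to zero as $L\to\infty$, because $w_i<u_i^2$. Choose $L$ to make it at most $\delta$, and apply (1).

*Radii in $\mathcal H$.* Fix $\epsilon\in U_i$ and a classifier $h$. Apply Lemma 3.3(a) to each indicator $\mathbf 1_{h=k}$, with $S$ the shares of type $i$, and sum over $k$. As $\sum_k\mu_k(1-\mu_k)\le1$, some share $j$ satisfies $\sum_kE\operatorname{Var}_{X_j}\mu_k(X)\le C_i/s_i$. Let $X'$ be $X$ with block $j$ replaced by an independent copy. Then
$$\sum_kE\big(\mu_k(X)-\mu_k(X')\big)^2\le2C_i/s_i\le\delta^2,$$
so $E|\mu_Y(X)-\mu_Y(X')|\le\delta$. The original value of share $j$ is uniform and independent of the other shares and of the copy. Hence $Y$ is uniform and independent of $X'$.

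Let $\psi(t)=\min\{1,(t-\frac12)_+/(\frac12-\kappa)\}$. At most one $\mu_k(x)$ exceeds $1/2$, so $\sum_k\psi(\mu_k(x))\le1$ for every $x$. Therefore
$$P(\mu_Y(X)\ge1-\kappa)\le E\psi(\mu_Y(X))\le E\psi(\mu_Y(X'))+\frac{\delta}{1/2-\kappa}\le\frac1K+\frac{\delta}{1/2-\kappa}.\qquad∎$$

Intuitively, the label depends on every share. At an easy radius all shares can be read. At a hard radius, the vote within the vicinity is almost blind to at least one of them.

### 3.3 The Attainable Curves

**Theorem 3.6.** *Consider a light-tailed product vicinity and a continuous $F:[a,b]\to[1/K,1]$. Suppose that for every $\epsilon_0\in[a,b]$, some $\zeta$ satisfies $M(\epsilon_0\zeta)=0$ and $M(\epsilon\zeta)\ne0$ whenever $F(\epsilon)>F(\epsilon_0)$. Then $F$ is attainable.*

*Proof.* Fix $\eta$ and write $F=\frac1K+(1-\frac1K)f$. For $j=1,\dots,T$, apply Lemma 3.5 with parameter $\delta$ to
$$\mathcal E_j=\{f\ge j/T\},\qquad\mathcal H_j=\{f\le(j-1)/T\},$$
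and call the result $D_j$.

Appending constant coordinates leaves $\Upsilon^*$ unchanged by Lemma 3.1, as their noise is only independent randomisation. Pad all $D_j$ to a common dimension, and give $D_j$ one more coordinate, equal to $jR$. Choose $R$ so that $P(b|Z_1|\ge R/2)\le\eta/2$. Let $D$ be the uniform mixture. For $\kappa\in[\eta,\frac12-\eta]$,
$$\frac1T\sum_j\Upsilon^*(D_j,\epsilon,\kappa/2)\le\Upsilon^*(D,\epsilon,\kappa)\le\frac1T\sum_j\Upsilon^*(D_j,\epsilon,\kappa).$$
The upper bound optimises each component separately. For the lower bound, read $j$ from the last coordinate, which fails with probability at most $\kappa/2$, and then apply a classifier for $D_j$.

All terms lie in $[1/K,1]$. A radius $\epsilon$ belongs to $\lfloor Tf(\epsilon)\rfloor$ of the sets $\mathcal E_j$, and to all but $\lceil Tf(\epsilon)\rceil$ of the sets $\mathcal H_j$. Thus $|\Upsilon^*(D,\epsilon,\kappa)-F(\epsilon)|\le1/T+2\delta/\eta$. Take $T\ge2/\eta$ and $\delta=\eta^2/4$. ∎

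We can now solve the problem for $L^\infty$ vicinities.

**Theorem 3.7.** *For the $L^\infty$ vicinity, a continuous $F:[a,b]\to[1/K,1]$ is attainable if and only if*
$$F(m\epsilon)\le F(\epsilon)\quad\text{whenever $m$ is a positive integer and }\epsilon,m\epsilon\in[a,b].$$
*In particular, every such continuous function is attainable when $b<2a$.*

*Proof.* Necessity follows from Corollary 3.2 by letting $\eta\to0$. For sufficiency, note that $M(z)=\sinh(z)/z$. With $\zeta=i\pi/\epsilon_0$, we have $M(\epsilon\zeta)=0$ exactly when $\epsilon/\epsilon_0$ is a positive integer. At those radii $F(\epsilon)\le F(\epsilon_0)$, so Theorem 3.6 applies. ∎

Take $b<2a$, $F(a)=1/K$ and $F(b)=1$. It follows that every upper bound on $\Upsilon^*$ that is non-increasing in $\epsilon$ overshoots by nearly $1-1/K$ on some distribution. No larger error is possible.

The sharp edge of the cube is not the cause of this behaviour.

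**Theorem 3.8.** *For a light-tailed product vicinity, exactly one of the following holds.*

1. *The density $v$ is Gaussian, and $\Upsilon^*(D,\epsilon,\kappa)$ is non-increasing in $\epsilon$ for every finite $D$.*
2. *There is $c_0>1$ such that, for all $a>0$ and $K\ge2$, every continuous $F:[a,c_0a]\to[1/K,1]$ is attainable.*

*Proof.* If $M$ has no zeros, Hadamard's factorisation theorem makes it the exponential of a polynomial. By Marcinkiewicz's theorem [8], the exponential of a polynomial can be a characteristic function only if the degree is at most two. So $v$ is Gaussian, and Corollary 3.2 gives the first alternative.

Otherwise let $M(z_0)=0$. Zeros are isolated and $z_0\ne0$, so some $c_0>1$ satisfies $M(cz_0)\ne0$ for all $c\in[1/c_0,c_0]\setminus\{1\}$. Apply Theorem 3.6 with $\zeta=z_0/\epsilon_0$. The two alternatives are incompatible because the second allows a strictly increasing $F$. ∎

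In particular, truncating each coordinate of a Gaussian vicinity destroys monotonicity, however far out the cut is made. The result also transfers to most $L^p$ balls.

**Corollary 3.9.** *The second alternative of Theorem 3.8 holds for the $L^p$ vicinity whenever $1<p<\infty$ and $p\ne2$.*

The proof is in Appendix A.3.

### 3.4 The Dimension Needed for a Reversal

We return to the $L^\infty$ vicinity. Write a ratio $c\ge1$ as $c=m+\theta$ with $m=\lfloor c\rfloor$, and set
$$\Delta(c)=\frac{\theta(1-\theta)}{m(m+1)}.$$
When $n\Delta(c)$ is small, monotonicity survives at a small cost in tolerance.

**Theorem 3.10.** *Let $D$ be finite on $\mathbb R^n$, and let*
$$\kappa'=\kappa+\sqrt{\kappa(1-\kappa)\big((1+\Delta(c))^n-1\big)}.$$
*If $\kappa'<1/2$, then $\Upsilon^*(D,c\epsilon,\kappa)\le\Upsilon^*(D,\epsilon,\kappa')$.*

*Proof.* Rescale so that $2\epsilon=1$. Up to fixed translations, the two perturbations of one coordinate are uniform on $[0,1]$ and on $[0,c]$. Let $U$ be uniform on $[0,1]$. Let $W$ be independent of $U$, with mass $\frac{m-j}{m(m+1)}$ at $j$ and mass $\frac{j+1}{m(m+1)}$ at $j+\theta$, for $j=0,\dots,m-1$.

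The density $g$ of $U+W$ equals $\frac1{m+1}$ on the intervals $(j,j+\theta)$ with $0\le j\le m$. It equals $\frac1m$ almost everywhere else on $[0,c]$. Hence
$$c\int g^2=(m+\theta)\Big(\frac\theta{m+1}+\frac{1-\theta}m\Big)=1+\Delta(c).$$
The likelihood ratio of $g^{\otimes n}$ to the uniform law on $[0,c]^n$ therefore has variance $(1+\Delta(c))^n-1$. By Cauchy–Schwarz, an event of uniform probability at most $\kappa$ has $g^{\otimes n}$-probability at most $\kappa'$. Given a classifier for radius $c\epsilon$, add independent, suitably centred copies of $W$ to the coordinates before applying it. Lemma 3.1 completes the proof. ∎

The quantity $\Delta(c)$ has the right order at every ratio.

**Theorem 3.11.** *Let $c>1$ be a non-integer and $\kappa\le0.1$. Let $n^*$ be the least dimension in which some finite $D$ satisfies*
$$\Upsilon^*(D,c\epsilon,\kappa)>\Upsilon^*(D,\epsilon,0.4).$$
*Then*
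$$\frac{\ln(1/\kappa)}{5\Delta(c)}\le n^*\le\left\lceil\frac{6\ln(1/\kappa)}{\Delta(c)}\right\rceil,$$
*and two classes suffice for the upper bound.*

The proof is in Appendix A.4. In such a reversal, the larger vicinity gives higher accuracy even though its tolerance is much stricter.

## 4 Worked Example

This section exhibits the effect on images. All figures are derived analytically.

**Setup.** We use $n=3072$, $K=10$ and $\kappa=0.1$, as in the CIFAR-10 setting of [16], and measure inputs in units of $1/255$. For $0\le j\le127$, let $w_j=\frac2{129}\sin^2\frac{\pi(j+1)}{129}$. These weights sum to one, and the symmetry $j\mapsto127-j$ gives each parity half of the mass.

A coordinate *carrying the bit $s$* takes the value $2j$ with probability $2w_j$, for $j\equiv s\pmod2$. Draw a uniform label and write it as four bits. Split each bit into six random bits whose sum modulo 2 equals it. Let 128 independent coordinates carry each of these 24 shares. This uses $24\cdot128=3072$ coordinates, and the image determines the label.

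**What is the optimum at radius $2/255$?** A perturbed coordinate carrying one bit has density $w_j/2$ on $(2j,2j+2)$, and one carrying the other bit has density $w_{j+1}/2$ there. Their affinity is
$$\sum_{j=0}^{126}\sqrt{w_jw_{j+1}}=\cos\frac\pi{129}.$$
The two perturbed laws of a share are thus within total variation distance $\sqrt{1-\cos^{256}(\pi/129)}\le\sqrt{128}\,\pi/129<0.276$.

Splitting a bit into six shares raises this distance to the sixth power, since the difference of the two resulting densities is $2^{-5}(p-q)^{\otimes6}$. Any two perturbed classes are therefore within distance $4\cdot0.276^6<0.002$. This gives $1-e\le0.102$, and (1) yields $\Upsilon^*<0.114$.

**What is the optimum at radius $3/255$?** Reduce each perturbed coordinate modulo 4. It lies in $[1,3]$ with probability $2/3$ if it carries 0, and with probability $1/3$ if it carries 1. This holds for every clean value. A majority of 128 coordinates misreads a share with probability at most $(2\sqrt{2/9})^{128}=(8/9)^{64}$. At every image, the label is thus misread with probability at most $24(8/9)^{64}<0.013$. By Lemma 3.1, $\Upsilon^*=1$.

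**How does the existing upper bound compare?** The bound of [16] is the deterministic optimum at radius $\epsilon(1-0.2^{1/3072})<\epsilon/1000$. Distinct images are at least two units apart, so it equals 100% at all four radii below. The first entry for $\Upsilon^*$ holds because the vicinities are essentially disjoint, and the last follows from Corollary 3.2.

| Radius | $1/255$ | $2/255$ | $3/255$ | $4/255$ |
|---|---|---|---|---|
| Optimum $\Upsilon^*$ | 100% | below 11.4% | 100% | below 11.4% |
| Upper bound of [16] | 100% | 100% | 100% | 100% |

## 5 Related Work

Robey et al. [11] proposed probabilistically robust learning. Bungert et al. [3] study the existence of optimal classifiers and limits in the tolerance, including for the risk that also requires a correct clean prediction. Zhang and Sun [16] relate the optimum to Bayes error. Their monotonicity theorem in $\kappa$ prompted our question, though our proofs do not depend on their results. In randomised smoothing [4], Pal and Sulam [9] study when training with noise helps a smoothed classifier. To our knowledge, none of these works considers which functions of the radius can arise as the optimum.

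The closest mathematical work is the comparison of experiments [1]. For location experiments, Blackwell dominance amounts to convolution divisibility, a criterion due to Boll and made quantitative by Torgersen [14]. The role of integer ratios for uniform noise is known from this literature; see Stone [13] and Lehmann [7]. So is the obstruction posed by zeros of a characteristic function. Failure of dominance means that wider noise is better by some amount in some decision problem. Our results obtain the largest possible gap, in classification with any fixed number of classes, and prescribe it over a continuum of radii.

The share construction is adapted from [12]. Our variance ratio is a reparametrisation of maximal correlation, whose tensorisation is due to Witsenhausen [15]. Appendix A.3 uses the limiting marginals of $L^p$ balls [10] and a dimension-free Fourier estimate of the kind used by Bourgain [2]. We prove the forms that we need.

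## 6 Conclusion

A larger vicinity need not make probabilistic robustness harder. For finite distributions and $L^\infty$ vicinities, the optimum cannot increase along integer multiples of the radius, and every continuous curve compatible with this law is attainable. Among light-tailed product vicinities, monotonicity characterises the Gaussian. An impossibility result at one radius therefore need not carry over to larger radii.

**Limitation.** The distributions are constructed, and we make no claim about natural datasets. We do not settle the $L^1$ and $L^2$ balls.

Corollary 3.2, and with it the necessity part of Theorem 3.7, needs an assumption such as finiteness. To see this, put half of the mass at the origin with label 0, and spread the rest uniformly on $[-\epsilon,\epsilon]^n$ with label 1. At radius $\epsilon$, making the origin robust misclassifies a fraction at least $1-\kappa$ of class 1, so $\Upsilon^*\le(1+\kappa)/2$. At radius $2\epsilon$, the statistic $\|x\|_2^2/(n\epsilon^2)$ concentrates at $0$ and $1/3$ on the clean classes, and at $4/3$ and $5/3$ on the perturbed ones. Hence $\Upsilon^*\to1$ as $n\to\infty$. For unrestricted distributions, even the divisibility law fails.

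## Appendix A Complete Proofs and Derivations

### A.1 Proof of Lemma 3.3

(a) Fix the other blocks $X_{-j}$. Apply the definition of the variance ratio to the function obtained from $g$ by averaging over their noise $Z_{-j}$. This gives
$$E\operatorname{Var}_{X_j}G\le C\,E\operatorname{Var}_{Z_j}\big(E_{Z_{-j}}g\big).$$
For fixed $X$, the functions $E_{Z_{-j}}g-G$ are the projections of $g-G$ onto the spaces of centred functions of $Z_j$. These spaces are mutually orthogonal, so Bessel's inequality proves the first claim. The second follows from the Efron–Stein inequality [6], $\operatorname{Var}G\le\sum_jE\operatorname{Var}_{X_j}G$.

For (b) and (c), let $g$ have means $m_p,m_q$ and standard deviations $\sigma_p,\sigma_q$ under densities $p,q$. Cauchy–Schwarz gives
$$|m_p-m_q|\int\sqrt{pq}\le\int\sqrt{pq}\,\big(|g-m_p|+|g-m_q|\big)\le\sigma_p+\sigma_q.\tag{2}$$

(b) Under the $k$-th law, let $g(X+\epsilon Z)$ have mean $m_k$ and variance $\sigma_k^2$, and let $d_k=E\operatorname{Var}_Zg$. Then $\sigma_k^2\le(1+C)d_k$. Let $d$ be the average of the $d_k$. For independent uniform indices $k,l$, inequality (2) gives
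$$\operatorname{Var}_k(m_k)=\tfrac12E(m_k-m_l)^2\le2(1+C)d/B^2.$$
By the law of total variance, $\operatorname{Var}G\le Cd+2(1+C)d/B^2\le3(1+C)d/B^2$.

(c) Let $d=E\operatorname{Var}_Zg$. At each atom, $\operatorname{Var}_Zg\le d/w$. By (2), $G$ changes by at most $4\sqrt{d/w}$ between consecutive atoms. Its values on the support thus lie in an interval of length $4r\sqrt{d/w}$, which bounds its standard deviation. ∎

### A.2 Proof of Lemma 3.4

Write $\zeta=\lambda+i\xi$. Since $M$ is positive on the real line, $\xi\ne0$. Choose an interval $I$ of length $N\ge2$ whose endpoints are zeros of $\operatorname{Re}(e^{\zeta t}/\zeta)$. These zeros form an arithmetic progression, so $N$ can be arbitrarily large. Let $v_\epsilon(t)=v(t/\epsilon)/\epsilon$, and put
$$f(t)=e^{2\lambda t}\mathbf 1_I(t),\qquad\nu(t)=\operatorname{Re}(e^{\zeta t})\mathbf 1_I(t),\qquad J(\epsilon)=\int\frac{(\nu*v_\epsilon)^2}{f*v_\epsilon},$$
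with $0/0=0$. The choice of endpoints gives $\int\nu=0$. In Step 1, constants are independent of $I$ and of $\epsilon\in[a,b]$.

**Step 1: $J(\epsilon_0)$ stays bounded as $N\to\infty$, while $\inf_{\mathcal E}J\to\infty$.** Since $\nu^2\le f\mathbf 1_I$, Cauchy–Schwarz gives $(\nu*v_\epsilon)^2\le(f*v_\epsilon)(\mathbf 1_I*v_\epsilon)$. The part of $J$ outside $I$ is therefore at most $\int_{I^c}\mathbf 1_I*v_\epsilon\le bE|Z_1|$.

Now let $t\in I$ be at distance $d(t)$ from the nearer endpoint. For some constant $A$,
$$A^{-1}\le e^{-2\lambda t}(f*v_\epsilon)(t)\le A.$$
Indeed, the middle term is at most $M(2\lambda\epsilon)$. Since $I$ contains $[t-1,t]$ or $[t,t+1]$, it is at least $e^{-2|\lambda|}P(0\le bZ_1\le1)$. This probability is positive because $v$ is even and quasiconcave.

Extending the convolution with $\nu$ to the whole line gives, after enlarging $A$,
$$\Big|e^{-\lambda t}(\nu*v_\epsilon)(t)-\operatorname{Re}\big(e^{i\xi t}M(\epsilon\zeta)\big)\Big|\le\int_{|u|\ge d(t)}e^{|\lambda u|}v_\epsilon(u)\,du\le Ae^{-d(t)}.$$
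Also $\int_Ie^{-2d(t)}dt\le1$. As $M(\epsilon_0\zeta)=0$, we obtain $J(\epsilon_0)=O(1)$. The inequality $(x+y)^2\ge x^2/2-y^2$ gives
$$J(\epsilon)\ge\frac1{2A}\int_I\Big(\operatorname{Re}\big(e^{i\xi t}M(\epsilon\zeta)\big)\Big)^2dt-O(1)=\frac{N|M(\epsilon\zeta)|^2}{4A}-O(1).$$
On the compact set $\mathcal E$, $|M(\epsilon\zeta)|$ is bounded away from zero. We can therefore fix $I$ with $\inf_{\mathcal E}J>4J(\epsilon_0)$.

**Step 2: two densities.** Choose $s>0$ with $s|\nu|\le f/2$. Let $\alpha_0,\beta_0$ have densities $(f\pm s\nu)/\int f$, and set $\tau=s^2/\int f$. Apply $x^2/2\le1-\sqrt{1-x^2}\le x^2$ to $x=s(\nu*v_\epsilon)/(f*v_\epsilon)$ and integrate against $(f*v_\epsilon)/\int f$. This gives
$$\tfrac12\tau J(\epsilon)\le1-B_\epsilon(\alpha_0,\beta_0)\le\tau J(\epsilon).$$
Consequently,
$$B_{\epsilon_0}^2\ge1-2\tau J(\epsilon_0)>1-\tfrac12\tau\inf_{\mathcal E}J\ge\max_{\mathcal E}B_\epsilon.$$

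**Step 3: finite support.** Divide $I$ into $r$ equal cells and move the mass of each cell to its midpoint. Call the resulting laws $\alpha,\beta$. Translation is continuous in $L^1$, so their perturbed densities converge in $L^1$ to those of $\alpha_0,\beta_0$ as $r\to\infty$, uniformly over $\epsilon\ge a$. The affinities also converge uniformly, because $\|\sqrt p-\sqrt{p'}\|_2^2\le\|p-p'\|_1$.

For a fixed large $r$, the strict inequality persists, and consecutive midpoints have affinity at least $1/2$ throughout $[a,b]$. Every midpoint has positive mass. Lemma 3.3(c) then bounds the variance ratios. ∎

### A.3 Proof of Corollary 3.9

The density $v(t)\propto e^{-|t|^p}$ is light-tailed and not Gaussian, so Theorem 3.8 applies to it. Let $D$ be finite on $\mathbb R^d$ and let $\delta>0$. It suffices to construct a finite $D'$ such that
$$\Upsilon_v^*(D,\epsilon,\kappa-\delta)\le\Upsilon^*_{L^p}(D',\epsilon,\kappa)\le\Upsilon^*_v(D,\epsilon,\kappa+3\delta)+\delta\tag{3}$$
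for all $\epsilon\in[a,b]$ and $\delta<\kappa<\frac12-3\delta$. The subscript indicates the vicinity.

Let $(Z',Z'')$ be uniform on the $L^p$ ball of radius $R=(N/p)^{1/p}$ in $\mathbb R^d\times\mathbb R^N$. We may use this ball in place of the unit ball, and divide all inputs by $R$ at the end. The density of $Z'$ is proportional to $(1-p\|z\|_p^p/N)_+^{N/p}$. By dominated convergence, it tends to $v^{\otimes d}$ in $L^1$.

We can write $Z''=\rho U$, where $\rho=(1-p\|Z'\|_p^p/N)^{1/p}$ and $U$ is uniform on the radius-$R$ ball of $\mathbb R^N$, independently of $Z'$. Fix $N$ so large that $Z'$ is within total variation distance $\delta$ of $v^{\otimes d}$, and $\tau=E(1-\rho)$ satisfies $8\tau^2\le\delta^3$.

Choose a cube $Q\subset\mathbb R^N$ so large that its enlargement $Q^+$ by $bR$ on every side has volume at most $2|Q|$. Append to $X$ an independent uniform point $T$ of $Q$. Then round $T$ to a grid so fine that every vicinity with $\epsilon\geq a$ moves by at most $\delta$ in total variation. This defines $D'$. Ignoring the appended coordinates proves the left side of (3).

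For the right side, fix $h$ and compare
$$\mu_k(x,t)=P\big(h(x+\epsilon Z',t+\epsilon\rho U)=k\big),\qquad\tilde\mu_k(x,t)=P\big(h(x+\epsilon Z',t+\epsilon U)=k\big).$$
Every nonzero linear functional of $U$ has an even log-concave density $q$. For fixed $0<\rho\le1$,
$$\int\min\{q(s),q(s/\rho)/\rho\}\,ds\ge\int q(s/\rho)\,ds=\rho.$$
Hence the characteristic functions of $U$ and $\rho U$ differ by at most $2(1-\rho)$ at every frequency.

Condition on $Z'$ and apply Plancherel's theorem to the function $t\mapsto\mathbf 1_{h(x+\epsilon Z',t)=k}\mathbf 1_{Q^+}(t)$. Averaging over $Z'$ gives
$$\|\mu_k(x,\cdot)-\tilde\mu_k(x,\cdot)\|_{L^2(Q)}\le2\tau\sqrt{2|Q|}.$$
By Chebyshev's inequality, $|\mu_Y(X,T)-\tilde\mu_Y(X,T)|\le\delta$ except with probability at most $8\tau^2/\delta^2\le\delta$.

For each fixed $t$, the values $\tilde\mu_k(\cdot,t)$ are within $\delta$ of the prediction probabilities of the randomised classifier $h(\cdot,t+\epsilon U)$ under the product vicinity. Rounding, replacing $\mu$ by $\tilde\mu$, and changing the vicinity thus cost $\delta$ each in tolerance. Lemma 3.1 and averaging over $t$ give the right side of (3). ∎

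### A.4 Proof of Theorem 3.11

Write $\Delta=\Delta(c)$. By Cauchy–Schwarz, the tolerance in Theorem 3.10 satisfies $\kappa'\le\sqrt{\kappa(1+\Delta)^n}$. If $n\Delta\le\frac15\ln(1/\kappa)$, then $\kappa'\le\kappa^{2/5}\le0.1^{2/5}<0.4$, and no reversal is possible. This proves the lower bound.

For the upper bound, rescale so that $2\epsilon=1$, and let $n=\lceil6\ln(1/\kappa)/\Delta\rceil$. Take two equally likely classes. One is uniform on $\{1,\dots,N\}^n$, and the other is its translate by $(\frac12,\dots,\frac12)$.

At radius $c\epsilon$, reduce the perturbed input modulo 1. Its law depends only on the class. Each coordinate has density $(m+1)/c$ on an arc of length $\theta$, and density $m/c$ elsewhere. The arcs of the two classes are antipodal, so the densities differ on a set of length $2\min(\theta,1-\theta)$. The affinity per coordinate is
$$1-\frac{\min(\theta,1-\theta)}{c\,(\sqrt{m+1}+\sqrt m)^2}\le1-\frac\Delta6,$$
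since $c\le m+1$ and $(\sqrt{m+1}+\sqrt m)^2\le6m$. At every support point, the likelihood ratio test thus errs with probability at most $e^{-n\Delta/6}\le\kappa$. Hence $\Upsilon^*(D,c\epsilon,\kappa)=1$.

At radius $\epsilon$, the perturbed classes are uniform on two cubes of side $N$, offset by $\frac12$ in each coordinate. So $e(D,\epsilon)\to\frac12$ as $N\to\infty$. By (1), $\Upsilon^*(D,\epsilon,0.4)\le\frac56+o(1)$, which is below 1 for large $N$. ∎
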